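# Spurious Gaps and Exact Limits of Estimation in Mixtures of Gaussian and Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Univariate mixtures of $k\ge1$ Gaussian and $q\ge1$ uniform distributions are studied, with disjoint uniform supports and all scale ratios at least a fixed $c\in(0,1)$. The minimax risk under the loss $\int(\sqrt{\hat g}-\sqrt g)^2$ is shown to be $(q-1+o(1))\log n/n$, whatever $k$ and $c$. Maximum likelihood is then analysed with $r$ surplus uniform components, for a true mixture that has $k$ distinct Gaussians and at least one uniform, and that satisfies the scale constraint strictly. If $c$ is small enough to allow it, the estimator breaks the true uniforms at $r$ random places, and the estimated mixing distribution is inconsistent. The log-likelihood ratio minus $r\log n$ has an explicit limit law. In this setting, with $k$ known and $q$ bounded, the BIC selects $q$ consistently and the AIC does not.

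**Keywords:** noise component, Hathaway constraints, minimax constant, overfitted mixture, likelihood ratio, minimal penalty

## 1 Introduction

This paper starts from the question of how much protection is given by the two constraints of Coretto and Hennig (2011). Developing the noise component of Banfield and Raftery (1993), they considered maximum likelihood (ML) estimation for mixtures of Gaussian and uniform distributions. They required disjoint uniform supports for identifiability, and bounded the scale ratios as in Hathaway (1985) to exclude narrow spikes. They proved consistency for known numbers of components. The choice of these numbers was left open, with the AIC and BIC mentioned as candidates. Consistency has also been obtained under a separation constraint (Coretto (2022)) and, for location-scale mixtures, under scale constraints that relax with $n$ (Tanaka and Takemura (2006), Tanaka (2009)).

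One might expect the two constraints to leave an ordinary parametric problem. They do not. Although no component can be narrow, the *gap* between two uniform components can, and a short gap can be placed in about $n$ essentially different positions. We determine the consequences with exact constants.

Section 2 fixes the notation. In Section 3 we show that, with $q$ known, the best possible worst-case squared Hellinger risk is $(q-1+o(1))\log n/n$. In Section 4 we fit too many uniform components to a mixture with a known number of distinct Gaussians and at least one uniform. Unless the scale constraint forbids it, the ML-estimator uses the surplus to open spurious gaps. We derive the limit law of their positions and of the likelihood ratio when all surplus components can be used in this way, and we obtain a necessary and sufficient condition on penalties for selecting $q$. Section 5 concludes. Throughout, the data are one-dimensional and $c$ is fixed.

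## 2 Gaussian/uniform mixtures and their gaps

### 2.1 Model and basic notation

Fix $k\ge1$ and $c\in(0,1)$. With $\varphi$ the Gaussian density and $\theta=(\pi_l,\mu_l,\sigma_l)_{l\le k}$, let

$$g(x;\eta)=p_\theta(x)+\sum_{j=1}^q\lambda_j\mathbf 1_{[a_j,b_j]}(x),\qquad p_\theta(x)=\sum_{l=1}^k\pi_l\varphi(x;\mu_l,\sigma_l).\tag{1}$$

All weights $\pi_l$ and heights $\lambda_j$ are positive, and the total mass is one. The *scales* are the numbers $\sigma_l$ and $(b_j-a_j)/\sqrt{12}$, with extremes $v_{min}$ and $v_{max}$. The parameter set $\Gamma_c(q)$ is defined by

$$a_1<b_1<a_2<\dots<a_q<b_q,\qquad v_{min}/v_{max}\ge c.\tag{2}$$

The mixing distribution $G_\eta$ gives the mass of each component to the point $(\text{uniform},a_j,b_j)$ or $(\text{Gaussian},\mu_l,\sigma_l)$.

For i.i.d. $X_1,\dots,X_n$ put $L_n(\eta)=\sum_i\log g(X_i;\eta)$. We write $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $\ell=\log n$. Constants $C$ do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one.

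### 2.2 Cuts and gaps

Let $f=p+\lambda$ be a density of the form (1) with $q_0\ge1$ disjoint uniform supports. Here $p=p_{\theta^0}$, and the step function $\lambda$ is the uniform part, with support $D$.

A *cut vector* $t=(t_1<\dots<t_m)$ of interior points of $D$ divides $D$ into $q_0+m$ pieces $P_j(t)$, each cut belonging to the piece on its right. Let $R(t)$ be the ratio $v_{min}/v_{max}$ computed from these pieces and the Gaussians of $f$. Put

$$T_m=\{t:R(t)>c\},\qquad c_m=\sup_tR(t)>0.$$

In particular, $c_0$ is the scale ratio of $f$ itself.

To open a *gap* is to remove $\lambda$ on a short open interval. Its effect is described by two positive functions on $D$,

$$\kappa=\lambda-p\log(f/p),\qquad \rho=(\sqrt f-\sqrt p)^2/\kappa .$$

Thus $\kappa$ is the Kullback–Leibler information per unit length of gap, and $\rho$ converts it into Hellinger loss. Note that $\rho\to1$ as $p/\lambda\to0$.

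## 3 Minimax estimation of the density

Risk bounds of order $\log n/n$ follow from the theory of $\rho$-estimators (Baraud et al. (2017), Baraud and Birgé (2018), and Lecestre (2023) for mixtures). Birgé and Massart (1998) showed that a logarithm is unavoidable for histograms with arbitrary bins. These results do not identify the constant. Nor do they tell whether the logarithm survives when narrow components are forbidden.

### 3.1 Lower bound

We use the familiar device of hiding a local change at one of many places; see Rivera and Walther (2013) for the corresponding detection problem.

**Proposition 1.** *Let $r\ge1$, $q=q_0+r$ and $t\in T_r$. For every neighbourhood $\mathscr N$ of the parameter vector obtained by cutting $f$ at $t$,*

$$\liminf_{n\to\infty}\ \frac n\ell\ \inf_{\hat g}\ \sup_{\eta\in\Gamma_c(q)\cap\mathscr N}\mathrm E_\eta h^2(\hat g,g(\cdot;\eta))\ \ge\ \sum_{i=1}^r\rho(t_i).$$

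*Proof.* Fix $\delta\in(0,1)$ and $N=\lfloor n/\ell^2\rfloor$. Within distance $O(1/\ell)$ of $t_i$ choose disjoint open intervals $I_{i1},\dots,I_{iN}$ of length $d_i=(1-\delta)\ell/(n\kappa(t_i))$.

For $z\in\{1,\dots,N\}^r$, open the gaps $I_{iz_i}$ in $f$ and normalize. The result $g_z$ has its parameter in $\Gamma_c(q)\cap\mathscr N$ for large $n$. Let $P_z$ be the law of the sample, and $P_{z,i}$ its law when the $i$th gap is left closed. The latter does not depend on $z_i$. Under $P_z$, uniformly in $z$,

$$\log\frac{dP_z}{dP_{z,i}}=n\lambda(t_i)d_i-\sum_{X_j\in I_{iz_i}}\log\frac fp(X_j)+o(\ell)=(1-\delta)\ell+o_P(\ell),$$

because the sum has variance $O(\ell)$. Hence $P_z(A)\le n^{1-\delta/2}P_{z,i}(A)+o(1)$ for all events $A$. Consider

$$A_{ij}=\Big\{h^2(\hat g,f)\le\ell^2/n,\ \int_{I_{ij}}(\sqrt{\hat g}-\sqrt f)^2\ge1/n\Big\}.$$

At most $\ell^2$ of these events occur together. The average of $P_z(A_{iz_i})$ over $z$ is therefore at most $n^{1-\delta/2}\ell^2/N+o(1)\to0$.

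Suppose that no $A_{iz_i}$ occurs. If $h^2(\hat g,f)>\ell^2/n$, the loss is at least $\ell^2/(4n)$, since $h^2(g_z,f)=O(\ell/n)$. Otherwise the triangle inequality on each gap gives a loss of at least $(1-\delta-o(1))\sum_i\rho(t_i)\ell/n$. Let $\delta\downarrow0$. ■

### 3.2 Attaining the bound

Gaussian components may collide or have vanishing weights, and we have to show that this adds nothing at the order $\ell/n$. The differential operators in the next lemma are a known tool; see Liu and Moitra (2021).

**Lemma 1.** *Let $u=\sum_{j=1}^s\alpha_je^{\phi_j}$, with real $\alpha_j$ and real polynomials $\phi_j$ of degree at most two. Then $u\equiv0$ or $u$ has fewer than $2^s$ real zeros. If $|\phi_j'|,|\phi_j''|\le B$ on $[0,1]$, then $\sup_{[0,1]}u^2\le C(s,B)\int_0^1u^2$.*

*Proof.* Put $\mathscr D_j=d/dx-\phi_j'=e^{\phi_j}(d/dx)e^{-\phi_j}$. Applied to a polynomial times $e^{\phi_i}$, it lowers the degree of the polynomial if $i=j$, and raises it by at most one otherwise. Hence

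$$\mathscr D_s^{2^{s-1}}\cdots\mathscr D_2^2\mathscr D_1u=0 .$$

The last nonzero function in this chain is a multiple of some $e^{\phi_j}$, so Rolle's theorem gives the first claim.

The display is also a monic linear differential equation whose coefficients range over a compact family. Solutions depend continuously on the coefficients and initial data. Those with an initial vector of norm one thus have suprema bounded above and $L^2$-norms bounded away from zero. ■

By Lemma 1, the difference of two densities (1) has a bounded number $Z$ of sign changes. Their subgraphs cannot shatter $Z+2$ points, since the two alternating subsets would produce $Z+1$ sign changes. So these densities form a VC-subgraph class, as do the functions $\sqrt g-\sqrt{g_1}$ for fixed $g_1$. We combine this with a local envelope, in the manner of Giné and Koltchinskii (2006).

**Lemma 2.** *Let $g_1$ have its parameter in $\Gamma_c(q)$, with $v_{max}=1$. Let $\mathscr B$ consist of the densities $g$ of the model with $h^2(g,g_1)\le\ell^2/n$, and let $U$ be a union of at most $\ell$ unit intervals. For large $n$, all scales in $\mathscr B$ lie in $[1/C,C]$, and $\{\sqrt g:g\in\mathscr B\}$ is covered by $n^{q-1}\ell^C$ balls of $L^2(U)$ with squared radius $1/(n\ell)$. The constants depend only on $k,q,c$.*

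*Proof.* A density of the model with largest scale $v$ is at most $1/(cv)$, and has mass at least $3/4$ on a set of length $4(k+q)v$. Two such densities at a small Hellinger distance therefore have comparable scales. We use right-continuous versions of all densities.

Part A. Let $I$ be a maximal interval whose interior contains no uniform endpoint of $g$ or $g_1$. We claim that on $I$

$$(\sqrt g-\sqrt{g_1})^2\le C\min\Big\{1,\ \frac{\ell^2}n\max(\ell,1/|I|)\Big\}.\tag{3}$$

Take a subinterval $I'$ of length $\min(|I|,1/\ell)$. Deleting the Gaussians with means farther than $\ell$ from $I'$ changes both square roots by at most $1/n$ there. The remaining terms, including the constants, satisfy the bounds of Lemma 1 after $I'$ is rescaled to $[0,1]$. In particular, $g+g_1$ now varies by a bounded factor on $I'$. Since $(\sqrt g-\sqrt{g_1})^2$ is within a factor two of $(g-g_1)^2/(g+g_1)$, Lemma 1 applied to $g-g_1$ gives (3).

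Part B. There are three cases.

(i) If $|I|\ge1/\ell$, the bound (3) is $C\ell^3/n$.

(ii) If $|I|<1/\ell$ and $I$ ends in the set $E_1$ of endpoints of $g_1$, the bound at $x$ is at most $C\min\{1,\ell^2/(n\operatorname{dist}(x,E_1))\}$. This function has integral $O(\ell^3/n)$ over $U$.

(iii) Otherwise $I$ is one of the $q-1$ gaps between supports of $g$, because the supports themselves are longer than $1/\ell$. Choose $i$ with $2^{-i-1}<\max(|I|,1/n)\le2^{-i}$, and an interval $I^*=[j2^{-i},(j+2)2^{-i}]\supset I$, $j\in\mathbb Z$. The bound (3) is at most $C\ell^22^i/n$, whose integral over $I^*$ is $O(\ell^2/n)$.

Only $O(n\ell)$ such intervals $I^*$ meet $U$. Classifying $g$ by its list of intervals $I^*$ gives at most $(Cn\ell)^{q-1}$ classes. In each class, $\sqrt g-\sqrt{g_1}$ has an envelope $F$ with $\|F\|^2_{L^2(U)}\le C\ell^4/n$. A VC-subgraph class is covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon\|F\|$ (van der Vaart and Wellner (1996), Theorem 2.6.7). Take $\varepsilon^2=1/(C\ell^5)$. ■

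We need three further known facts. Here KL is the Kullback–Leibler divergence.

- For a countable VC-subgraph class $\mathscr F$ of densities, there is an $\mathscr F$-valued estimator from $n\ge2$ observations whose squared Hellinger loss is at most $C\{h^2(g,\mathscr F)+(\log n+\xi)/n\}$ with probability at least $1-e^{-\xi}$. This holds for all $g$ and $\xi>0$, and $C$ depends only on the VC index (Baraud et al. (2017), Baraud and Birgé (2018)).
- Given $N$ densities $\bar g_j$ and $n$ observations from $g$, the average $\hat g$ of the successive Bayes predictive densities satisfies $\mathrm E\,\mathrm{KL}(g,\hat g)\le\min_j\mathrm{KL}(g,\bar g_j)+(\log N)/(n+1)$ (Yang and Barron (1999), Yang (2000)).
- $h^2(g,g')\le\mathrm{KL}(g,g')\le(2+\log\|g/g'\|_\infty)h^2(g,g')$ (Birgé and Massart (1998)).

**Theorem 1.** *For all fixed $k\ge1$, $q\ge1$ and $c\in(0,1)$,*

$$\lim_{n\to\infty}\ \frac n{\log n}\ \inf_{\hat g}\ \sup_{\eta\in\Gamma_c(q)}\mathrm E_\eta h^2(\hat g,g(\cdot;\eta))=q-1 .$$

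*Proof.* For the lower bound assume $q\ge2$. Take $q_0=1$, $D=[0,q\sqrt{12}]$, equally spaced cuts and unit Gaussian variances, so that $R(t)=1$. Moving the Gaussian means away from $D$ sends every $\rho(t_i)$ to one. Apply Proposition 1.

For the upper bound let $g$ be the true density, and set aside two batches of $n_1=\lceil n\ell^{-1/4}\rceil$ observations. The first fact, applied to a countable dense subset of the model and the first batch, gives a pilot $g_1$ with $h^2(g_1,g)\le\ell^2/n$, except with probability $1/n$. Exceptional events of this probability cost $O(1/n)$ and will be discarded. Rescale so that $g_1$ has $v_{max}=1$.

Let $U$ be the union of the cells $[j,j+1)$ hit by the second batch. All but $n^{-2}$ of the mass of $g$ lies in $C\sqrt\ell$ cells. Hence $|U|\le\ell$, except with probability $1/n$. Since $x(1-x)^{n_1}\le1/n_1$, the mass $g(U^c)$ satisfies

$$\mathrm E\,g(U^c)\le C\sqrt\ell/n_1+n^{-2}=o(\ell/n).\tag{4}$$

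Collapse $U^c$ to a single atom. On $\mathscr B$, the square root of its mass varies over an interval of length $2\ell/\sqrt n$. Rounding this number and using Lemma 2, we obtain $N\le n^{q-1}\ell^C$ densities on the collapsed space, one of which is within squared Hellinger distance $C/(n\ell)$ of $g$. Mix each, with weight $n^{-2}$, with the constant density on that space. By the third fact, one of the resulting $\bar g_j$ has $\mathrm{KL}(g,\bar g_j)\le C/n$.

Apply the second fact to the remaining $n-2n_1$ observations. The Hellinger error $H$ on the collapsed space satisfies $\mathrm EH^2\le(q-1+o(1))\ell/n$. Finally, spread the estimated mass of the atom over $U^c$ in any way. Then

$$h^2(\hat g,g)\le H^2+2g(U^c)+2H\sqrt{g(U^c)},$$

and (4) with the Cauchy–Schwarz inequality finishes the proof. ■

## 4 Maximum likelihood estimation with surplus components

For continuous identifiable families, Leroux (1992) gave conditions under which an overfitted ML-estimator still estimates the mixing distribution consistently. For smooth compact families the likelihood ratio has a limit law without centring (Dacunha-Castelle and Gassiat (1999)). Unbounded Gaussian means make it diverge like $\log\log n$ (Liu and Shao (2004)). Gassiat and van Handel (2013) found minimal penalties of order $\log\log n$ for smooth location mixtures. For Lipschitz families, Nguyen and Nguyen (2025) proved consistency with penalties of larger order than $\log n$. Uniform components behave differently.

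From now on $f=g(\cdot;\eta^0)$ generates the data. We assume that

$$q_0\ge1,\qquad c_0>c,\qquad\text{the $k$ pairs }(\mu_l^0,\sigma_l^0)\text{ are distinct.}\tag{5}$$

We fit $q=q_0+r$ uniform components. Since the supports are constrained by strict inequalities, we call $\hat\eta_n\in\Gamma_c(q)$ an ML-estimator if it maximizes $L_n$ to within $1/n$. Put

$$\Lambda_n(r)=\sup_{\Gamma_c(q_0+r)}L_n-\sup_{\Gamma_c(q_0)}L_n .$$

### 4.1 Localization

**Lemma 3.** *Fix $q\ge0$ and $0\le z_n=o(n)$. There are constants $0<v_-<v_+$ and $C$ such that, w.h.p., every $\eta\in\Gamma_c(q)$ with $L_n(\eta)\ge L_n(\eta^0)-z_n$ has its scales in $[v_-,v_+]$ and satisfies $nh^2(g(\cdot;\eta),f)\le C(\ell+z_n)$.*

*Proof.* With $v=v_{max}$ and component centres $m_j$,

$$g(x;\eta)\le\frac2{cv}\exp\Big\{-\min_j\frac{(x-m_j)^2}{2v^2}\Big\}.$$

As $f$ is bounded, the Glivenko–Cantelli theorem gives $d>0$ such that, w.h.p., no $k+q$ intervals of length $2d$ contain more than half of the data. Thus $L_n(\eta)/n\le\log(2/(cv))-d^2/(4v^2)$. This tends to $-\infty$ as $v\to0$ or $v\to\infty$, while $L_n(\eta^0)/n$ has a finite limit. The bounds on the scales follow.

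W.h.p. the data lie in $[-\ell,\ell]$. Components centred outside $[-2\ell,2\ell]$ are below $n^{-3}$ there. Rounding the other parameters to mesh $n^{-3}$ gives $n^C$ functions $\bar g$ on $[-\ell,\ell]$, such that each $g$ has a majorant $\bar g$ with $\int_{-\ell}^\ell(\bar g-g)\le n^{-2}$. Then $\int\sqrt{\bar gf}\le1-h^2(g,f)/2+1/n$, and Markov's inequality gives

$$P\Big\{\prod_i(\bar g/f)(X_i)\ge e^{-z_n}\Big\}\le\exp\{1+z_n/2-nh^2(g,f)/2\}.$$

A union bound completes the proof. ■

We may take $v_-<c\min_l\sigma_l^0/2$, and $v_+$ above all true scales. Put $w=\sqrt3v_-$, and let $K_m$ be the compact set of $m$-point cut vectors whose pieces have length at least $w$. Its interior contains $\{R\ge c/2\}$.

**Lemma 4.** *Let $\eta\in\Gamma_c(q)$ have its scales in $[v_-,v_+]$, and let $h(g(\cdot;\eta),f)\le\varepsilon$ with $\varepsilon$ small enough. After relabelling, $|\theta-\theta^0|\le C\varepsilon$, and the uniform components are of two kinds.*

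*(a) There are $q_0+m$ main components, $m\ge0$, with heights within $C\varepsilon$ of the true ones. Their supports arise by moving the $2q_0$ true endpoints by at most $C\varepsilon^2$, to positions $\mathbf e$, and opening gaps $I_1,\dots,I_m$ of length at most $C\varepsilon^2$. The right endpoints of the gaps form a vector $t\in K_m$ with $R(t)\ge c-C\varepsilon$.*

*(b) The other components are faint: their heights are at most $C\varepsilon$.*

*Proof.* We have $\|g-f\|_1\le2\varepsilon$. Among $2q+1$ fixed disjoint closed unit intervals outside $D$, some interval $J$ contains no endpoint of $g$. There $g-f=p_\theta-p+\beta$ for a constant $\beta$.

Along any sequence with $\varepsilon\to0$, pass to a subsequence on which $J$ is fixed and all parameters converge, allowing infinite means. The limit of $p_\theta-p+\beta$ vanishes on $J$, and so on $\mathbb R$ by analyticity. By (5) and the linear independence of distinct Gaussians, $\beta\to0$ and $\theta\to\theta^0$ up to labels.

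The function $1$ and the $3k$ derivatives $\partial_\theta p$ are linearly independent on $J$, as analytic continuation and comparison of tails show. Taylor's formula therefore gives $|\theta-\theta^0|\le C\varepsilon$.

Consequently the uniform part $\lambda_\eta$ of $g$ satisfies $\|\lambda_\eta-\lambda\|_1\le C\varepsilon$. Each fitted support meets one of the $2q_0+1$ intervals of constancy of $\lambda$ in length at least $2w/(2q_0+1)$. Its height is thus within $C\varepsilon$ of a value of $\lambda$. Call the component faint if that value is zero, and main otherwise.

At every point we now have either $|\lambda_\eta-\lambda|\le C\varepsilon$ or $|g-f|\ge1/C$. The densities are bounded, so the second alternative holds on a set of measure at most $C\varepsilon^2$. Hence the union of the main supports differs from $D$ by at most that measure. The main supports are disjoint intervals of length at least $2w$, and the true supports are a positive distance apart. This gives (a), with the bound on $R(t)$ following from (2). ■

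For a positive integrable $g$ define

$$M_n(g)=\sum_i\log(g/f)(X_i)-n\int(g-f).$$

This is the log-likelihood ratio when $g$ is a density, and normalizing $g$ never decreases it.

Let $\mathscr A_n$ consist of the functions (1), of any total mass, with $q$ disjoint supports, scales in $[v_-,v_+]$, and the structure in Lemma 4. Here the bounds $C\varepsilon$ and $C\varepsilon^2$ are replaced by $C_1\sqrt{\ell/n}$ and $C_1\ell/n$, for a fixed large $C_1>2/\min_D\kappa$. W.h.p. the ML-estimator belongs to $\mathscr A_n$.

For $g\in\mathscr A_n$, let $\tilde g$ be obtained by replacing the main supports by the pieces $P_j(t)$ and removing $D$ from the faint supports. The latter remain intervals of length at least $w$. Let $f_{\mathbf e}$ be $f$ with its endpoints moved to $\mathbf e$ and its heights unchanged. For intervals $I\subset D$ put

$$S_n(I)=n\int_I\lambda-\sum_{X_i\in I}\log(f/p)(X_i).$$

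The functions $g$ and $\tilde g$ differ only on the gaps and on the strips between $\mathbf e$ and the true endpoints. W.h.p. every interval of length $C_1\ell/n$ contains $O(\ell)$ observations. On the gaps and strips all functions involved are bounded below, and replacing $\theta$ and the heights by their true values changes them by $O(\sqrt{\ell/n})$. Hence, uniformly on $\mathscr A_n$,

$$M_n(g)=M_n(\tilde g)+M_n(f_{\mathbf e})+\sum_{i=1}^mS_n(I_i)+o_P(1).\tag{6}$$

Let $V(t)\subset L^2(f)$ be the span of the functions $\partial_\theta p/f$ and $\mathbf 1_{P_j(t)}/f$, and let $V_0$ be this space with no cuts. Note that $1\in V_0\subset V(t)$. Write $\nu_n(u)=n^{-1/2}\sum_i(u(X_i)-\int uf)$, and let $W$ be its centred Gaussian limit. For an orthonormal basis $u_1,\dots,u_m$ of $V(t)\ominus V_0$ define

$$Q_n(t)=\sum_j\nu_n(u_j)^2,\qquad Q(t)=\sum_jW(u_j)^2 .$$

Define $Q_n^0$ like $Q_n$, from a basis of $V_0$. The Gram matrices of the spanning functions are continuous and nonsingular on $K_m$. Products of a fixed square-integrable function with indicators of intervals form a Donsker class. Hence $Q_n\Rightarrow Q$ uniformly on $K_m$, and $Q$ is a continuous field with $\chi^2_m$ marginals.

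**Lemma 5.** *(a) Without faint components, the supremum of $M_n(\tilde g)$ over $\theta$ and the heights is $(Q_n^0+Q_n(t))/2+o_P(1)$, uniformly in $t\in K_m$.*

*(b) In general, $\sup_{g\in\mathscr A_n}M_n(\tilde g)\le O_P(\log\ell)$.*

*Proof.* Part A. Let $\xi$ collect $\theta$ and the main heights, with true value $\xi^0$. Near $\xi^0$, the first three $\xi$-derivatives of $\log\tilde g(x)$ are bounded by $C(1+x^6)$, and $\int\tilde g$ is linear in $\xi$. By the Donsker property, the averaged empirical Hessian is within $O_P(n^{-1/2})$ of minus the Gram matrix, uniformly in $t$. For $|\xi-\xi^0|=O(\sqrt{\ell/n})$ we obtain

$$M_n(\tilde g)=\sqrt n\,\nu_n(u)-\tfrac n2\|u\|^2+o_P(1),$$

where $u\in V(t)$ is the linear term of $(\tilde g-f)/f$. The quadratic has maximum $(Q_n^0+Q_n(t))/2$, attained at $\|u\|=O_P(n^{-1/2})$. This proves (a).

Part B. We use Theorem A.1 of Gassiat and van Handel (2013). Suppose that, in a family of positive densities containing $f$, the Hellinger ball of radius $\varepsilon$ about $f$ is covered by $(B\varepsilon/\delta)^d$ brackets of Hellinger width $\delta$, for all $\delta\le\varepsilon$, where $B,d\ge1$. Then the supremum of the log-likelihood ratio exceeds $y$ with probability at most $Ce^{-y/C}$, for all $y\ge Cd(1+\log B)$, with $C$ universal.

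Drop the faint supports that miss $[-\ell,\ell]$ and normalize. W.h.p. this does not decrease $M_n(\tilde g)$. It thus suffices to verify the hypothesis, with $B=C\ell$ and $d=C$, for the densities

$$p_\theta+\sum_j\lambda_j\mathbf 1_{P_j(t)}+\sum_{j\le r}\beta_j\mathbf 1_{J_j}.$$

Here $\xi$ lies in a small fixed neighbourhood of $\xi^0$, $t\in K_m$, $\beta_j\ge0$, and the $J_j$ are disjoint intervals in $[-2\ell,2\ell]\setminus D$ of length at least $w$. In the ball of radius $\varepsilon$ we have $|\xi-\xi^0|\le C\varepsilon$, as in Lemma 4. Put $\gamma=\delta/\varepsilon$.

Divide the range of $\theta$ into cells of side $\delta$. Since $\partial_\theta\sqrt{p_\theta}$ has a square-integrable envelope, each cell gives a bracket of width $C\delta$ for $p_\theta$. Fix a member $p'$ of the cell. By concavity of the square root, the total width is at most $C\delta$ plus the widths of the remaining terms, each added separately to $p'$.

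For the main part, round the heights to mesh $\delta$ and the cuts to mesh $\gamma^2$. The squared width is at most $C(\delta^2+\gamma^2\varepsilon^2)=O(\delta^2)$.

For a faint term $\beta\mathbf 1_J$ put $\psi_\beta=(\sqrt{p'+\beta}-\sqrt{p'})^2$. The triangle inequality gives $\int_J\psi_\beta\le C_2\varepsilon^2$ for a constant $C_2$. Round the ends of $J$ to mesh $\gamma^2/\ell$, obtaining $J^-\subset J\subset J^+$. Define $\beta^*\ge\beta$ by $\int_{J^-}\psi_{\beta^*}=C_2\varepsilon^2$. Round $\beta$ to mesh $\gamma^2\beta^*$, obtaining $\beta^-\le\beta\le\beta^+\le\beta^*$. The bracket $[\beta^-\mathbf 1_{J^-},\beta^+\mathbf 1_{J^+}]$ has squared width at most

$$\int_{J^-}\psi_{\gamma^2\beta^*}+\int_{J^+\setminus J^-}\psi_{\beta^*}\le C\gamma^2\int_{J^-}\psi_{\beta^*}=O(\delta^2).$$

For the first integral we used that $\psi_\beta$ is convex in $\beta$ with $\psi_0=0$. For the second we used $|\partial_x\log\psi_\beta|\le|\partial_x\log p'|\le C\ell$. Altogether there are at most $(C\ell/\gamma)^C$ brackets. ■

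### 4.2 The likelihood of a gap

The statistic $S_n$ is a segmental score. Extreme values of such scores for homogeneous sequences were obtained by Iglehart (1972) and Karlin and Dembo (1992), and we follow their change of measure. We need a spatially varying version, jointly with the empirical process. Put $\omega=\ell^2/n$.

**Lemma 6.** *For every $\delta>0$, w.h.p. each interval $I\subset D$ with $|I|\le2\omega$ and $S_n(I)\ge\ell-\sqrt\ell$ satisfies $|n\ell^{-1}\int_I\kappa-1|\le\delta$.*

*Proof.* Shrinking $I$ to a grid of mesh $1/n$ lowers $S_n(I)$ by at most a constant, so it suffices to treat $O(n\ell^2)$ fixed intervals. For each of them,

$$\mathrm Ee^{\alpha S_n(I)}\le\exp\Big\{n\int_I\Psi_x(\alpha)\,dx\Big\},\qquad\Psi_x(\alpha)=\alpha\lambda+f\{(p/f)^\alpha-1\}.$$

Here $\Psi_x(1)=0$ and $\Psi_x'(1)=\kappa(x)$. Put $z=n\ell^{-1}\int_I\kappa$. Take $\alpha=1+\zeta$ if $z\le1-\delta/2$, and $\alpha=1-\zeta$ if $z\ge1+\delta/2$, with $\zeta>0$ small. Markov's inequality bounds the probability of $S_n(I)\ge\ell-\sqrt\ell-C$ by $n^{-1-\zeta\delta/4+o(1)}$. A union bound applies. ■

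Put $A(x)=n\int_{-\infty}^x\lambda-\sum_{X_i\le x}\log(f/p)(X_i)$, so that $S_n((a,b))=A(b-)-A(a)$. Let $D'$ be the set of points of $D$ at distance at least $w/2$ from its boundary.

An observation $b\in D'$ is a *peak* if $A(x-)<A(b-)$ for $b<x\le b+\omega$. Its *score* is the supremum of $S_n((a,b))$ over those $a\in[b-\omega,b)$ for which $A\le A(b-)$ on $[a,b)$. Let $\Pi_n$ be the point process of the pairs $(b,\ \text{score}-\ell)$.

W.h.p., every possible gap $I=(a,b)$ of $\mathscr A_n$ with $S_n(I)\ge\ell-\sqrt\ell$ has a peak within $2\omega$ whose score is at least $S_n(I)$. Indeed, let $b'$ be the last maximizer of $A(x-)$ on $(a,a+2\omega]$. Lemma 6 gives $b'-a\le\omega$. Since $A$ increases between observations, $b'$ is an observation, and it is the required peak.

**Lemma 7.** *Jointly, $(\Pi_n,Q_n)\Rightarrow(\Pi,Q)$, where $\Pi$ is independent of $Q$ and is a Poisson process with intensity $\kappa(x)e^{-y}\,dx\,dy$. The point processes converge on $D'\times(y_0,\infty)$ for every $y_0$.*

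*Proof.* Let $B_1,\dots,B_d$ be rectangles in $D'\times(y_0,\infty)$, and let $u$ be a linear combination of elements of the spaces $V(t)$. Let $Z$ count the ordered $d$-tuples of distinct points of $\Pi_n$ whose $j$th point is in $B_j$. By the method of moments and the tightness of $Q_n$, it suffices to prove

$$\mathrm E\big[Ze^{i\nu_n(u)}\big]\to e^{-\operatorname{Var}u(X_1)/2}\prod_{j=1}^d\int_{B_j}\kappa(x)e^{-y}\,dx\,dy.\tag{7}$$

The left side is an integral of conditional expectations given $X_1=x_1,\dots,X_d=x_d$, against $(1+o(1))n^d\prod_jf(x_j)\,dx_j$.

Part A. First freeze $f,p,\lambda$ at a point $x$, and let the surrounding observations be Poisson with rate $nf$. Rescale distance by $n$. On either side of $x$, the increments of $A$ are described by an independent copy of

$$Y(s)=\lambda s-\Delta N(s),\qquad 0\le s\le\ell^2,$$

where $\Delta=\log(f/p)$ and $N$ is Poisson with rate $f$. The process $e^Y$ is a martingale. Under the measure it induces, $N$ has rate $p$ and $Y$ has mean drift $\kappa>0$.

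The score exceeds $\ell+y$ when the left copy passes $\ell+y$ before becoming negative. There are no upward jumps, so this probability is $e^{-\ell-y}$ times its value under the new measure. That value tends to the probability of never becoming negative. By the classical ruin formula for zero initial capital, this is $1-p\Delta/\lambda=\kappa/\lambda$ (Asmussen and Albrecher (2010)).

The point $x$ is a peak when the right copy does not recover the initial drop $\Delta$. This probability tends to $1-e^{-\Delta}=\lambda/f$. The intensity of peaks with score above $\ell+y$ is therefore asymptotically

$$nf\cdot\frac{e^{-y}\kappa}{n\lambda}\cdot\frac\lambda f=\kappa e^{-y}.$$

The true jump sizes within distance $\omega$ of $x$ lie between $\Delta-C\omega$ and $\Delta+C\omega$. Each of the two events is monotone in the jump sizes. For either bounding size the calculation holds with the martingale $e^{\alpha Y}$, where $\alpha=1+O(\omega)$. As $\omega\ell\to0$, the limits are unchanged, uniformly in $x\in D'$.

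Part B. Suppose that the windows $[x_j-\omega,x_j+\omega]$ are disjoint. Consider the other observations falling in them. On configurations with at most $\ell^3$ points, their law has density $\exp\{O(\ell^6/n)\}$ with respect to independent Poisson processes of rates $nf(x_j)$. Larger configurations have probability $o(n^{-d})$ under both laws. So Part A applies independently to the windows.

Given such a configuration, the remaining observations are i.i.d. from $f$ restricted to the outside of the windows. Since $u$ is bounded on $D$ and $\ell^3=o(\sqrt n)$, the conditional law of $\nu_n(u)$ has the usual normal limit, uniformly. These tuples give the right side of (7).

Part C. The remaining tuples have Lebesgue measure $O(\omega)$. Order them as $x_1<\dots<x_d$. By the strict inequality in the definition of a peak, the interval defining the score of $x_j$ cannot extend past a peak $x_{j-1}$. The $d$ large scores must therefore arise on the disjoint intervals $(\max(x_{j-1},x_j-\omega),x_j)$, with $x_0=-\infty$. The Poisson comparison and the martingale bound show that this has probability $O(n^{-d})$. These tuples contribute $O(\omega)$ to (7). ■

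### 4.3 Asymptotic analysis

Let $m^*=\max\{0\le m\le r:c_m>c\}$. This is the largest number of cuts, up to $r$, that the scale constraint permits with strict inequality.

**Theorem 2.** *Assume (5), $r\ge1$, and $c\ne c_m$ for $m^*<m\le r$. Then:*

*(i) $\Lambda_n(r)=m^*\log n+O_P(\log\log n)$.*

*(ii) W.h.p. $\hat\eta_n$ has exactly $m^*$ gaps inside $D$. The gap at $\hat t_i$ has length $(1+o_P(1))\log n/(n\kappa(\hat t_i))$.*

*(iii) $G_{\hat\eta_n}$ converges weakly in probability to $G_{\eta^0}$ if and only if $m^*=0$.*

*Proof.* Let $B_n$ be the supremum of $M_n(f_{\mathbf e})$ over the endpoints allowed in $\mathscr A_n$. With $q_0$ fitted uniforms there are no gaps and no faint components. As $c_0>c$, all local parameter values satisfy the scale constraint. By (6) and Lemma 5(a),

$$\sup_{\Gamma_c(q_0)}L_n-L_n(\eta^0)=B_n+Q_n^0/2+o_P(1).\tag{8}$$

For a lower bound on $\Lambda_n(r)$, take $m^*$ points $(t_i,y_i)$ of $\Pi_n$ with $y_i>-\sqrt\ell$ and $R(t)>c+\delta$, for a fixed $\delta>0$. Open the gaps that define their scores. By Lemma 6 these are short enough for (6) to apply. Optimize the endpoints, $\theta$ and the heights, and normalize. W.h.p. the result satisfies (2). Add $r-m^*$ distant components with arbitrarily small heights and the same length as an existing support. By (6), (8) and Lemma 5(a),

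$$\Lambda_n(r)\ge m^*\ell+\sum_iy_i+Q_n(t)/2-o_P(1).\tag{9}$$

The set $T_{m^*}$ is open and nonempty, so Lemma 7 gives $\Lambda_n(r)\ge m^*\ell-O_P(1)$.

Conversely, let the ML-estimator have $\hat m$ gaps $\hat I_i$. Lemma 4 and the condition on $c$ give $\hat m\le m^*$ w.h.p. By (6) and (8),

$$\Lambda_n(r)\le\sum_{i=1}^{\hat m}S_n(\hat I_i)+M_n(\tilde g)-Q_n^0/2+o_P(1).\tag{10}$$

Each $S_n(\hat I_i)$ is at most $\ell+O_P(1)$ by Lemma 7, and $M_n(\tilde g)\le O_P(\log\ell)$ by Lemma 5(b). Comparison with (9) proves (i). It also forces $\hat m=m^*$ and $S_n(\hat I_i)\ge\ell-O_P(\log\ell)$ for every $i$. Lemma 6 now gives (ii).

If $m^*=0$, the main components converge to the true ones and the faint weights vanish. If $m^*\ge1$, some true uniform is replaced by pieces that are each shorter than it by at least $w$. A fixed neighbourhood of that atom of $G_{\eta^0}$ then receives vanishing mass. This proves (iii). ■

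**Theorem 3.** *Assume (5), $r\ge1$ and $c<c_r$. Then*

$$\Lambda_n(r)-r\log n\ \Rightarrow\ \max\Big\{\sum_{i=1}^ry_i+\tfrac12Q(t):\ (t_i,y_i)\in\Pi,\ t\in T_r\Big\}.$$

*Jointly, $\hat t$ converges in law to the almost surely unique maximizing $t$. For $r=1$ the limit of $\Lambda_n(1)-\log n$ is*

$$\Xi+\log\int_{T_1}\kappa(t)e^{Q(t)/2}\,dt,$$

*where $\Xi$ is standard Gumbel and independent of $Q$. Given $Q$, the limit of $\hat t$ has density proportional to $\kappa e^{Q/2}$ on $T_1$.*

*Proof.* Here $m^*=r$, so w.h.p. there are $r$ gaps and no faint components. In (10), apply Lemma 5(a) and replace each gap by its peak. With $(t_i,y_i)$ the corresponding points of $\Pi_n$, we get

$$\Lambda_n(r)-r\ell\le\sum_iy_i+Q_n(t)/2+o_P(1),\qquad R(t)\ge c-o_P(1),\qquad|t-\hat t|=o_P(1).$$

This matches (9) except near $\{R=c\}$.

That set is Lebesgue null. Two uncut components have scale ratio at least $c_0>c$. For any other pair, ratio $c$ is a nontrivial affine condition on $t$.

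Almost surely, then, no tuple of $\Pi$ has $R(t)=c$, and some tuple has $t\in T_r$. Also, $Q$ is bounded and $\Pi$ has finitely many points above each level. So only finitely many tuples with $R(t)\ge c/2$ have a value above any given level. These values are distinct, because the $y_i$ are continuously distributed. Apply a Skorokhod representation to Lemma 7 and let $\delta\downarrow0$ in (9). Both bounds converge to the stated maximum, and the peaks of $\hat\eta_n$ converge to its maximizer.

For $r=1$, given $Q$, the points $(t,y+Q(t)/2)$ form a Poisson process with intensity $\kappa(t)e^{Q(t)/2}e^{-y}$. The last two claims follow. ■

**Remark 1.** Since $c_r>0$, Theorem 3 applies to every true mixture with $q_0\ge1$ and distinct Gaussians once $c$ is small enough. For example, take $f=\frac12N(0,1)+\frac12U(2,6)$, $c=0.1$ and $q=2$. The ML-estimator splits the uniform at a point whose limit law has a positive density on $(2+4/11,\,6-4/11)$. In the setting of Theorem 3, the fitted weights stay bounded away from zero and w.h.p. the scale constraint is inactive. Neither of the usual signs of a spurious solution is present.

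### 4.4 Choosing the number of uniform components

Fix $\bar q>q_0$ and $0\le\mathrm{pen}_n=o(n)$. Let $\hat q$ maximize $\sup_{\Gamma_c(q)}L_n-q\,\mathrm{pen}_n$ over $0\le q\le\bar q$.

**Corollary 1.** *Assume (5) and $c<c_1$. Then $P(\hat q=q_0)\to1$ if and only if $\mathrm{pen}_n-\log n\to+\infty$. If $\mathrm{pen}_n-\log n\to-\infty$, then $P(\hat q>q_0)\to1$.*

*Proof.* Lemma 3 with $z_n=q_0\mathrm{pen}_n+1$, together with Lemma 4, excludes $\hat q<q_0$ w.h.p.

The bound (10) gives $\Lambda_n(r)\le r\ell+O_P(1)$ for each $r$, with no condition on the $c_m$. Indeed, use Lemma 5(a) if $\hat m=r$ and Lemma 5(b) if $\hat m<r$. This proves sufficiency.

By Theorem 3, $\Lambda_n(1)-\ell$ converges to a finite random variable whose support is unbounded above. This proves necessity and the last claim. ■

A uniform component has three parameters. The BIC has $\mathrm{pen}_n=\frac32\log n$ and is consistent under these assumptions. The AIC, with $\mathrm{pen}_n=3$, overestimates $q_0$ with probability tending to one, as does every penalty of order $\log\log n$. Even $\mathrm{pen}_n=\log n$ is inconsistent.

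## 5 Conclusion

The constraints (2) give identifiability and pointwise consistency for known $q$, and we have found two limits to what more they can give. For $q\ge2$ no estimator attains a parametric worst-case Hellinger rate: each possible gap costs asymptotically $\log n/n$. Under (5), consistency of the ML mixing distribution does not extend to one surplus uniform component whenever $c<c_1$.

Some questions remain. We do not claim that the ML-estimator attains the constant of Theorem 1, and for $q=1$ that theorem gives only $o(\log n/n)$. Section 4 assumes that the number of Gaussians is known and that the true mixture has a uniform component. Theorem 2 omits finitely many boundary values of $c$. In several dimensions hyperrectangles can be separated by thin slabs, so we expect a similar effect for them, but we have not proved this.
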